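# Identifiability and estimation of the mixture of bell-shaped densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of log-concave densities does not, in general, determine its components or its mixing proportions. This paper shows that a different shape constraint does. A density is bell-shaped if its $k$th derivative changes sign exactly $k$ times for every $k$; weak limits of such laws are also admitted. We prove that a univariate mixture of $K$ bell-shaped laws has no other representation with at most $K$ bell-shaped components, provided that no two of its components are *aligned*. For any two given shapes, alignment occurs for at most one value of the difference in location. No symmetry, common shape, moment or minimum separation is required. A multivariate version holds under additional conditions, and no finite-order version of the constraint suffices. For every identifiable mixture, a minimum distance estimator is consistent for $K$, the proportions and the components. In one dimension, the proportions and, in a weak metric, the components are estimated at rate $n^{-1/2}$ at every normal mixture, and at a polynomial rate at mixtures of logistic and Laplace laws with distinct centers.

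*Keywords:* Bell-shaped density, Consistency, Identifiability, Log-concavity, Mixture model, Total positivity.

## 1. Introduction

A finite mixture model describes a population made of $K$ unobserved groups. The observations $X_1,\dots,X_n$ are independent with distribution

$$Q_0=\sum_{j=1}^K\lambda_jP_j,\qquad \lambda_j>0,\quad \sum_{j=1}^K\lambda_j=1. \tag{1.1}$$

In clustering, the quantities of interest are the proportions $\lambda_j$ and the components $P_j$. They are identifiable in many parametric families (Teicher, 1963; Holzmann *et al.*, 2006; Browne & McNicholas, 2015), but the family has to be chosen in advance.

Shape constraints avoid that choice. Chang & Walther (2007) and Cule *et al.* (2010) fitted mixtures with log-concave components, and Hu *et al.* (2016) studied the existence and consistency of a constrained maximum likelihood estimator for this model. Their consistency result concerns the mixture density. It carries over to the components only if the mixture is identifiable, and they observe that this calls for a further restriction such as symmetry. Samworth (2018) also names identifiability as the main difficulty of the model. This raises the question studied here: can a qualitative restriction on the shape of each component, with nothing else, make (1.1) identifiable?

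The known nonparametric results use other kinds of structure. Bordes *et al.* (2006), Hunter *et al.* (2007), Butucea & Vandekerkhove (2014) and Balabdaoui & Doss (2018) assume that the components are translates of one symmetric law, with $K\le3$. Hall & Zhou (2003) and Allman *et al.* (2009) use conditionally independent coordinates. Aragam *et al.* (2020) require separated components, and Boedihardjo & Xie (2026) give conditions under which a quadratic classifier separates two log-concave components. Kalavasis *et al.* (2026) learn component means at small separation when the characteristic functions decay slowly. The closest result is due to Balabdaoui & Butucea (2014). They prove identifiability for any $K$ when the components are translates of a single Pólya frequency density.

We answer the question with the *bell shape*, the infinite-order form of unimodality. The bell-shaped class is infinite-dimensional. It contains the normal, Laplace, logistic, Gumbel, gamma, Student $t$, lognormal, generalized hyperbolic and stable laws. We show that each component may be a different unknown member of this class. For given shapes, identifiability holds for all location vectors outside at most $K(K-1)/2$ hyperplanes. We know of no earlier identifiability theorem for a class defined only by the shape of the individual components.

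Hu *et al.* (2016) also ask what flexibility costs when the data come from a normal mixture, and they examine this by simulation. For univariate bell-shaped mixtures we prove that the parametric rate is retained.

The main external input is the characterization of bell-shaped functions by Kwaśnicki (2020) and Kwaśnicki & Simon (2022). We combine it with a half-plane version of the Wronskian argument of Borel (1897). The proofs of the rates also use the classical device of cancelling sign changes with a trigonometric polynomial; see Goodman & Robertson (1951).

Section 2 defines the model and the estimator, and Section 3 gives the theorems. Section 4 contains examples and Section 5 concludes. All lemmas and proofs are in the appendices.

## 2. Bell-shaped minimum distance estimator

**Definition 1.** A probability law $P$ on $\mathbb R$ is *bell-shaped* if, for every $v>0$ and every $k\ge0$, the $k$th derivative of the density of $P*N(0,v)$ changes sign exactly $k$ times. A law on $\mathbb R^d$ is bell-shaped if all its one-dimensional projections are.

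Kwaśnicki (2020) calls the univariate property "weakly bell-shaped". Gaussian smoothing creates no sign changes, and serves only to admit non-smooth laws such as the Laplace law and point masses. He proves that all extended generalized gamma convolutions are bell-shaped. These include the families listed in Section 1 (Bondesson, 1992). The uniform and beta laws are not bell-shaped, so neither the bell-shaped class nor the log-concave class contains the other.

The two classes share an important subclass. A density $g$ is $PF_r$ if $\det[g(x_i-y_j)]_{i,j\le m}\ge0$ for all $m\le r$, $x_1<\dots<x_m$ and $y_1<\dots<y_m$. The $PF_2$ densities are the log-concave ones. We call $g$ *totally positive* if it is $PF_r$ for all $r$. By Schoenberg (1951), these are exactly the densities of

$$\mu+\sigma Z+\sum_{k\ge1}\beta_k(E_k-1),\qquad 0<\sigma^2+\sum_k\beta_k^2<\infty, \tag{2.1}$$

where $Z$ is standard normal, the $E_k$ are standard exponential, and all are independent. Such laws are both log-concave and bell-shaped. We say that (2.1) has *finite type* if only finitely many $\beta_k$ are nonzero. Normal, Laplace and integer-shape gamma laws have finite type. Logistic and Gumbel laws are totally positive of infinite type.

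The characteristic function $\varphi_P(t)=\int e^{itx}dP(x)$ of a bell-shaped law on $\mathbb R$ has no zeros (Lemma 1). Write $\varphi_P=e^{-\psi_P}$ with $\psi_P$ continuous and $\psi_P(0)=0$. The function $\psi_P$ is smooth on $(0,\infty)$.

**Definition 2.** Two bell-shaped laws $P,\tilde P$ on $\mathbb R$ are *aligned*, written $P\sim\tilde P$, if $\psi_P'(t)-\psi_{\tilde P}'(t)$ converges to a finite **real** limit as $t\to+\infty$.

Alignment is an equivalence relation. Translating $P$ by $x$ adds $-ix$ to $\psi_P'$, so **at most one translate of $P$ is aligned with $\tilde P$**. If $P$ is symmetric about $\mu$, then $\operatorname{Im}\psi_P'\equiv-\mu$. Thus symmetric laws with different centers are never aligned.

For probability laws on $\mathbb R^d$, put

$$D(P,Q)^2=2^{-d}\int_{\mathbb R^d}|\varphi_P(t)-\varphi_Q(t)|^2e^{-\|t\|_1}\,dt .$$

This distance metrizes weak convergence. For $d=1$ its square is $\int_0^\infty|\varphi_P-\varphi_Q|^2e^{-t}dt$.

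Let $\mathcal M_k$ be the set of mixtures of $k$ bell-shaped laws, with zero weights allowed. Let $Q_n$ be the empirical distribution. Choose $\hat Q_{n,k}\in\mathcal M_k$ measurably, together with a representation, so that

$$D(\hat Q_{n,k},Q_n)\le\inf_{Q\in\mathcal M_k}D(Q,Q_n)+1/n .$$

For $n\ge3$ the estimator is

$$\hat K=\min\{k:D(\hat Q_{n,k},Q_n)\le n^{-1/2}\log n\},\qquad \hat Q_n=\hat Q_{n,\hat K}=\sum_{j=1}^{\hat K}\hat\lambda_j\hat P_j. \tag{2.2}$$

If $K$ is known, one may use $\hat Q_{n,K}$ instead. Unlike the likelihood, the criterion is bounded, so the heights of the components need no constraint.

## 3. Theoretical Properties

We call (1.1) *identifiable* if its components are bell-shaped and it is, up to relabeling, the only representation of $Q_0$ with at most $K$ bell-shaped components and positive weights. For $d=1$ we use two assumptions:

(A1) $P_1,\dots,P_K$ are bell-shaped.

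(A2) No two of $P_1,\dots,P_K$ are aligned.

**Theorem 1.** *Let $d=1$ and assume (A1) and (A2). If $Q_0=\sum_{k=1}^L\tilde\lambda_k\tilde P_k$ is any finite representation with positive weights and bell-shaped components, then*

$$\lambda_jP_j=\sum_{k:\ \tilde P_k\sim P_j}\tilde\lambda_k\tilde P_k\qquad(j=1,\dots,K). \tag{3.1}$$

*In particular, $L\ge K$ and (1.1) is identifiable.*

The competing representation need not satisfy (A2). By (3.1), a representation with too many components can only subdivide the true ones.

**Theorem 2.** *Let $P_1,\dots,P_K$ be bell-shaped on $\mathbb R^d$. Suppose that*

(a) *their images under $x\mapsto u^Tx$ satisfy (A2) for a dense set of $u\in\mathbb R^d$;*

(b) *either the $\lambda_j$ are distinct, or $\int e^{c\|x\|}dQ_0<\infty$ for some $c>0$.*

*Then (1.1) is identifiable. If each $P_j$ is a fixed law translated by $\mu_j$, condition (a) holds whenever each difference $\mu_i-\mu_j$ avoids a countable set that depends only on the two fixed laws.*

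The next theorem shows that the constraint cannot be truncated at any finite order. The case $r=2$ covers log-concavity.

**Theorem 3.** *Let $r$ be finite and let (1.1) be a univariate mixture of $K\ge2$ normal densities. For all sufficiently small $|\epsilon|$, the law $Q_0$ has a representation with weights $\lambda_1+\epsilon,\lambda_2-\epsilon,\lambda_3,\dots,\lambda_K$ in which every component density is smooth, is $PF_r$, and has a $k$th derivative with exactly $k$ sign changes for each $k\le r$.*

We turn to estimation. The error of a representation $Q=\sum_{j=1}^K\tilde\lambda_j\tilde P_j$ is

$$W(Q)=\min_\pi\sum_{j=1}^K\big\{|\tilde\lambda_{\pi(j)}-\lambda_j|+D(\tilde P_{\pi(j)},P_j)\big\},$$

where $\pi$ ranges over permutations.

**Theorem 4.** *Let (1.1) be identifiable, in any dimension. With probability 1, $\hat K=K$ for all large $n$ and $W(\hat Q_n)\to0$.*

*Suppose also that $d=1$ and that the $P_j$ have densities. Then, with probability 1 and after relabeling, $\hat P_j\to P_j$ in total variation. If $\hat g_j$ is the density of the absolutely continuous part of $\hat P_j$, the misclassification probability of the rule $x\mapsto\arg\max_j\hat\lambda_j\hat g_j(x)$ converges to the Bayes error.*

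In the last theorem the true components are totally positive, but the fitted components still range over all bell-shaped laws.

**Theorem 5.** *Let $d=1$ and let $P_1,\dots,P_K$ be totally positive.*

(i) *Suppose that each $P_j$ has finite type and that (A2) holds. Then there is a constant $C$ such that $W(Q)\le C\,D(Q,Q_0)$ for every representation of every $Q\in\mathcal M_K$. Consequently $W(\hat Q_n)=O_p(n^{-1/2})$.*

(ii) *Suppose that $\psi_{P_j}(t)/t\to\gamma_j-i\theta_j$ as $t\to\infty$, where $\gamma_j,\theta_j$ are finite real numbers and the $\theta_j$ are distinct. Then there are $C,\alpha>0$ such that $W(Q)\le C\,D(Q,Q_0)^\alpha$ for every such representation. Consequently $W(\hat Q_n)=O_p(n^{-\alpha/2})$.*

*The constants $C$ and $\alpha$ depend on the true mixture.*

## 4. Examples

**Normal mixtures.** For $N(\mu,\sigma^2)$ we have $\psi'(t)=\sigma^2t-i\mu$, so distinct normal laws are never aligned. Theorems 2 and 4 therefore apply to every mixture of distinct normal laws in any dimension. In one dimension, Theorem 5(i) gives the rate $n^{-1/2}$ however much the components overlap. By Theorem 3, the log-concave model does not even identify the proportions of these univariate mixtures.

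**A logistic and a Laplace component.** The univariate example of Hu *et al.* (2016) is $0.3\,\mathrm{Logistic}(0,1)+0.7\,\mathrm{Laplace}(5,1)$. Here

$$\psi_1(t)=\log\frac{\sinh\pi t}{\pi t},\qquad \psi_2(t)=-5it+\log(1+t^2).$$

Thus $(\gamma_1,\theta_1)=(\pi,0)$ and $(\gamma_2,\theta_2)=(0,5)$. The mixture is identifiable, and Theorem 5(ii) applies.

**Skewed and heavy-tailed components.** Take any list of Student $t$, generalized hyperbolic, stable, gamma or Gumbel laws. For almost every choice of their locations, Theorems 1 and 4 recover all the components without being told the families. Mixtures of multivariate $t$ laws with distinct centers and distinct weights satisfy Theorem 2.

**Aligned components.** Assumption (A2) cannot be dropped. Let $P_+$ be the standard exponential law and $P_-$ its reflection, so that $P_L=(P_++P_-)/2$ is the Laplace law. These three laws are aligned, and

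$$\tfrac12P_L+\tfrac12P_+=\tfrac14P_-+\tfrac34P_+ .$$

Now translate the second component on each side by a small amount. This gives two identifiable mixtures that are arbitrarily close in total variation, with proportions $(\frac12,\frac12)$ and $(\frac14,\frac34)$. Hence no estimator is uniformly consistent over all identifiable mixtures.

## 5. Conclusion

Apart from aligned configurations, the bell shape alone identifies the order, the proportions and the components of a univariate finite mixture. The components can then be estimated consistently, and the resulting clustering attains the Bayes error when they have densities. Within the log-concave model, the results apply to totally positive components, whereas total positivity of finite order is never enough for normal mixtures.

Several questions remain. Condition (A2) is only sufficient, and it excludes, for example, gamma components with a common left endpoint. The rates are pointwise and univariate, and the exponent in Theorem 5(ii) is not explicit. We prove no rate for Student $t$ or Gumbel components. Finally, (2.2) is a nonconvex optimization problem whose computation we have not studied.

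## Appendix A: Lemmas

Lemma 1 is due to Kwaśnicki & Simon (2022), in the parametrization of Kwaśnicki (2020). Lemma 5 is the classical two-constants theorem (Ransford, 1995). The facts used about bounded holomorphic and positive harmonic functions are in Garnett (2007, Chapters I and II). We write $\mathbb H=\{t\in\mathbb C:\operatorname{Re}t>0\}$ and $\mathbb T$ for the unit circle.

**Lemma 1.** *If $P$ is bell-shaped on $\mathbb R$, then $\varphi_P=e^{-\psi}$, where for $t>0$*

$$\frac{\psi(t)}t=at+ib+\int_{\mathbb R}\Big(\frac1{t+is}+\frac is\,1_{\{|s|\ge1\}}\Big)\frac{\kappa(s)}s\,ds. \tag{A.1}$$

*Here $a\ge0$, $b\in\mathbb R$, $\kappa(s)/s\ge0$ and $\int\kappa(s)\{s(1+s^2)\}^{-1}ds<\infty$. For every integer $k$, the function $\kappa-k$ changes sign at most once.*

The cited papers use the kernel $e^{-itx}$ and allow an additive constant in the exponent. For a probability law, let $t\downarrow0$ in the real part of their formula. Monotone convergence shows that $\kappa(s)/s$ is integrable near $0$ and fixes the constant, which gives (A.1). If $P$ has no smooth density, apply the result to $P*N(0,1)$ and remove the Gaussian factor. Then $a\ge0$ still holds, because $\operatorname{Re}\psi\ge0$ and the integral contributes $o(t^2)$ to $\operatorname{Re}\psi$.

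For the law (2.1), direct integration shows that (A.1) holds with the step function

$$\kappa(s)=\#\{k:0<1/\beta_k\le s\}-\#\{k:s\le1/\beta_k<0\}. \tag{A.2}$$

**Lemma 2.** *For bell-shaped $P$, the function $\psi=\psi_P$ extends holomorphically to $\mathbb H$, where $\operatorname{Re}\{\psi(t)/t\}\ge0$ and*

$$|\psi(t)|\le2|\psi(1)|\,\frac{|t|\,|1+t|^2}{\operatorname{Re}t}. \tag{A.3}$$

*If bell-shaped laws converge weakly to $P$, their exponents converge to $\psi$ locally uniformly on $\mathbb H$.*

*Proof.* The extension and the sign follow from (A.1). Put $z=(t-1)/(t+1)$. The Herglotz representation in the unit disc gives $|\psi(t)/t|\le2|\psi(1)|(1+|z|)/(1-|z|)$. Since $1-|z|^2=4\operatorname{Re}t/|1+t|^2$, we obtain (A.3).

Under weak convergence, the characteristic functions converge locally uniformly on $\mathbb R$ to a limit without zeros. So the exponents converge on $\mathbb R$, and (A.3) and Vitali's theorem finish the proof. ∎

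Let $\mathcal B$ be the ring of holomorphic functions on $\mathbb H$ that are bounded by a polynomial in $|t|$ on each half-plane $\operatorname{Re}t\ge x_0$, $x_0>0$. By Cauchy's estimate, $\mathcal B$ is closed under differentiation. By (A.3), it contains every $\psi_P$.

**Lemma 3.** *Let $\varphi_j=e^{-\psi_j}$, $j=1,\dots,M$, be characteristic functions of bell-shaped laws, and let $B_j\in\mathcal B$. If $\sum_jB_j\varphi_j=0$ on $(0,\infty)$, then the sum over each alignment class also vanishes.*

*Proof.* The identity extends to $\mathbb H$. Put $G_j=B_j\varphi_j$ and discard the terms that vanish identically. The linear relations over $\mathbb C$ among the $G_j$ are spanned by relations supported on minimal linearly dependent sets. It therefore suffices to show that each such set lies in one alignment class.

Relabel such a set as $G_0,\dots,G_m$. Then $G_0=\sum_{j=1}^mc_jG_j$, all $c_j$ are nonzero, and $G_1,\dots,G_m$ are linearly independent. We have $G_j^{(k)}=A_{jk}\varphi_j$, where $A_{j0}=B_j$ and $A_{j,k+1}=A_{jk}'-\psi_j'A_{jk}$. Thus $A_{jk}\in\mathcal B$, and

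$$\sum_{j=1}^mA_{jk}\,\frac{c_j\varphi_j}{\varphi_0}=A_{0k}\qquad(k=0,\dots,m-1).$$

The determinant $V$ of this system is the Wronskian of $G_1,\dots,G_m$ divided by $\varphi_1\cdots\varphi_m$. The Wronskian of linearly independent holomorphic functions is not identically zero, so $V\not\equiv0$. Fix $j$. Cramer's rule gives $\varphi_j/\varphi_0=U/V$ with $U,V\in\mathcal B$.

Work on the half-plane $\operatorname{Re}t>1$. After dividing $U$ and $V$ by $Ct^p$ for suitable $C$ and $p$, we may assume $|U|,|V|\le1$. They have the same zeros, because $\varphi_j/\varphi_0$ has neither zeros nor poles. Dividing both by the Blaschke product of these zeros leaves zero-free functions bounded by 1. Hence

$$F=\operatorname{Re}(\psi_0-\psi_j)=\log|\varphi_j/\varphi_0|$$

is the difference of two nonnegative harmonic functions. Each of them has the form

$$h(1+x+iy)=cx+\int\frac{x}{x^2+(y-s)^2}\,d\rho(s),\qquad \int\frac{d\rho(s)}{1+s^2}<\infty .$$

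At $y=0$, the gradient of the integral has length at most $\int(x^2+s^2)^{-1}d\rho(s)$, which tends to $0$ as $x\to\infty$. So along the real axis $F_x$ has a finite limit and $F_y\to0$. Since $(\psi_0-\psi_j)'=F_x-iF_y$, the two laws are aligned. ∎

**Lemma 4.** *The bell-shaped class and each $\mathcal M_k$ are closed under weak convergence. If (1.1) is identifiable and $Q^{(n)}\in\mathcal M_K$ converges weakly to $Q_0$, then $W(Q^{(n)})\to0$ for any choice of representations.*

*Proof.* On $\mathbb R$, weak convergence gives pointwise convergence of every derivative of the Gaussian-smoothed densities. The $k$th derivative of the limit thus has at most $k$ sign changes. All its derivatives vanish at $\pm\infty$, so Rolle's theorem gives at least $k$. The claim on $\mathbb R^d$ follows by projection.

Given a convergent sequence in $\mathcal M_k$, pass to a subsequence along which the weights converge. The components with positive limiting weight are tight, so along a further subsequence they converge to bell-shaped laws. These limits represent the limiting mixture, which proves closedness. If $k=K$ and the limit is the identifiable law $Q_0$, this representation must be (1.1). The argument applies to every subsequence, so $W(Q^{(n)})\to0$. ∎

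**Lemma 5.** *Let $\Omega\subset\mathbb C$ be a domain, $I\subset\Omega$ a nondegenerate compact segment, and $A\subset\Omega$ a compact set. There are a compact set $A'\subset\Omega$ and $\xi\in(0,1)$ such that every holomorphic $F$ on $\Omega$ satisfies*

$$\sup_A|F|\le\big(\sup_I|F|\big)^{\xi}\big(\sup_{A'}|F|\big)^{1-\xi}.$$

The next lemma concerns functions on the unit disc of the form

$$H(z)=i\operatorname{Im}c_0+\int_{\mathbb T}\frac{\zeta+z}{\zeta-z}\,d\omega(\zeta)=\sum_{k\ge0}c_kz^k,$$

where $\omega$ is a finite real signed measure, called the *measure of $H$*. Put $[H]_l=\sum_{k\le l}|c_k|$. We have $\int d\omega=\operatorname{Re}c_0$ and $\int\zeta^{-k}d\omega=c_k/2$ for $k\ge1$. Therefore

$$\Big|\int p\,d\omega\Big|\le\|p\|_\infty[H]_l \tag{A.4}$$

for every trigonometric polynomial $p$ of degree at most $l$.

**Lemma 6.** *Let $T$ be a monic polynomial of degree $2m$ with all its zeros on $\mathbb T$.*

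(a) *There is a real trigonometric polynomial $q$ of degree $m$, with $|q|=|T|\le4^m$ on $\mathbb T$, that changes sign exactly at the zeros of odd multiplicity.*

(b) *For $|z|<1$,*

$$\Big|T(z)H(z)-\int\frac{\zeta+z}{\zeta-z}T(\zeta)\,d\omega(\zeta)\Big|\le(2m+1)4^m[H]_{2m}.$$

(c) *For $-1<z\le0$ and $\zeta\in\mathbb T$, we have $|z-\zeta|\ge|1+\zeta|/2$.*

*Proof.* (a) If the zeros are $e^{ix_k}$, take $q(e^{ix})=\pm\prod_k2\sin\{(x-x_k)/2\}$.

(b) The difference equals

$$i(\operatorname{Im}c_0)T(z)+\int(\zeta+z)\frac{T(z)-T(\zeta)}{\zeta-z}\,d\omega(\zeta).$$

The integrand is a polynomial in $\zeta$ of degree $2m$, bounded by $2\sup_{|z|\le1}|T'|\le2m4^m$. Now apply (A.4).

(c) We have $|1+\zeta|\le(1+z)+|z-\zeta|$ and $1+z=1-|z|\le|z-\zeta|$. ∎

To apply Lemma 6 to exponents, fix $N>0$ and put

$$z=\frac{t-N}{t+N},\qquad \zeta(s)=\frac{is+N}{is-N}. \tag{A.5}$$

The map $\zeta$ is a homeomorphism from $\mathbb R$ onto $\mathbb T\setminus\{1\}$. It sends $0$ to $-1$ and $[-N,N]$ onto the left half of $\mathbb T$, and $|1+\zeta(s)|=2|s|/\sqrt{N^2+s^2}$. Taking real parts in (A.1) shows that the measure of $\psi(t)/t$, as a function of $z$, is

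$$aN\delta_1+\Big(\text{the image under }\zeta\text{ of }\ \frac N{N^2+s^2}\,\frac{\kappa(s)}s\,ds\Big). \tag{A.6}$$

The measure of $1/t$ is $\delta_{-1}/N$.

**Lemma 7.** *Let $P$ be totally positive, with $\kappa$ given by (A.2), and put $n_P(R)=\#\{k:|\beta_k|\ge1/R\}$. Let $\tilde P$ be bell-shaped, with function $\tilde\kappa$ in (A.1). There is a set $S\subset\mathbb R$, with at most $2n_P(R)$ points in $[-R,R]$ for every $R>0$, that has the following property. The function $(\tilde\kappa(s)-\kappa(s))/s$ is almost everywhere nonnegative on the interval of $\mathbb R\setminus S$ containing $0$, and alternately nonpositive and nonnegative on the successive intervals.*

*Proof.* Between consecutive jump points, $\kappa$ equals a fixed integer, so by Lemma 1 the function $\tilde\kappa-\kappa$ changes sign at most once there. On the interval containing $0$ we have $\kappa=0$ and $\tilde\kappa(s)/s\ge0$. Cut $\mathbb R$ at the jump points and at the extra sign changes. Charge each extra point to the endpoint of its interval nearer to $0$. This gives at most $2n_P(R)$ cuts in $[-R,R]$. Assign a valid sign to each cell, positive on the cell containing $0$, and keep the cuts at which the assigned sign changes. ∎

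Since $n_P(R)=0$ for small $R$, the set $S$ avoids a neighborhood of $0$ that depends only on $P$.

## Appendix B: Proofs of Theorems 1, 2 and 3

**Theorem 1.** Apply Lemma 3, with constant coefficients, to

$$\sum_j\lambda_j\varphi_{P_j}-\sum_k\tilde\lambda_k\varphi_{\tilde P_k}=0 .$$

By (A2), the class of $P_j$ contains no other true component. So the two sides of (3.1) have the same Fourier transform for $t>0$. Conjugation and continuity extend the equality to all real $t$, which proves (3.1).

The index sets in (3.1) are disjoint, and they are nonempty because $\lambda_j>0$. Thus $L\ge K$. If $L=K$, each set has one element, and the two representations agree. ∎

**Theorem 2.** Let $Q_0=\sum_{k=1}^L\tilde\lambda_k\tilde P_k$ with $L\le K$, positive weights and bell-shaped components. Theorem 1, applied to one of the projections in (a), gives $L=K$. For a permutation $\pi$, let $U_\pi$ be the set of $u\in\mathbb R^d$ such that

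$$\tilde\lambda_{\pi(j)}\varphi_{\tilde P_{\pi(j)}}(su)=\lambda_j\varphi_{P_j}(su)\quad\text{for all }j\text{ and all }s\in\mathbb R .$$

These finitely many sets are closed. By Theorem 1 and (a), their union is dense, so it is $\mathbb R^d$.

If the weights are distinct, taking $s=0$ shows that only one $U_\pi$ is nonempty. That set is $\mathbb R^d$, and the representations agree. In the other case, some $U_\pi$ has nonempty interior. Every component of either representation is dominated by a multiple of $Q_0$, so it has an exponential moment and a real-analytic characteristic function. Equality on an open set then gives equality everywhere.

For the last statement, fix $i\ne j$. Let $A_v$ be the set of $u$ for which the $i$th and $j$th projected components are aligned when $\mu_i-\mu_j=v$. By Lemma 2, the derivatives of the projected exponents are continuous in $(u,t)$ for $t>0$, so $A_v$ is Borel. If $v\ne\tilde v$, then $A_v\cap A_{\tilde v}$ lies in the hyperplane $u^T(v-\tilde v)=0$. Hence only countably many $A_v$ have positive Gaussian measure. If every difference avoids the corresponding countable set, (A2) holds for almost every $u$. ∎

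**Theorem 3.** We use the following criterion (Karlin, 1968, Chapter 2). A smooth function $g$ is $PF_r$ if

$$\det[(-1)^jg^{(i+j)}(x)]_{i,j=0}^{m-1}>0\qquad\text{for all }x\text{ and all }m\le r.$$

For the $N(\mu,\sigma^2)$ density, this determinant equals $g(x)^m\sigma^{-m(m-1)}\prod_{k<m}k!$, which is positive. Also, $g^{(k)}$ has exactly $k$ zeros, all simple.

Let $w$ be a smooth probability density with compact support. For small $|\epsilon|$, both properties persist up to order $r$ when $g$ is replaced by $g+\epsilon w$. Indeed, nothing changes outside a compact set, and only finitely many derivatives are involved. Now replace the first two component densities by

$$\frac{\lambda_1g_1+\epsilon w}{\lambda_1+\epsilon}\qquad\text{and}\qquad\frac{\lambda_2g_2-\epsilon w}{\lambda_2-\epsilon}.$$

With weights $\lambda_1+\epsilon$ and $\lambda_2-\epsilon$, the mixture is unchanged. ∎

## Appendix C: Proof of Theorem 4

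We have $E\,D(Q_n,Q_0)^2\le1/n$, and changing one observation changes $D(Q_n,Q_0)$ by at most $2/n$. The bounded differences inequality gives

$$\Pr\{D(Q_n,Q_0)>n^{-1/2}(1+x)\}\le e^{-x^2/2}.$$

By the Borel–Cantelli lemma, almost surely $D(Q_n,Q_0)+1/n\le n^{-1/2}\log n$ for all large $n$, and then $\hat K\le K$. For $k<K$, the closed set $\mathcal M_k$ does not contain $Q_0$, so it is at positive distance from $Q_0$. Hence $\hat K=K$ eventually. From then on,

$$D(\hat Q_n,Q_0)\le2D(Q_n,Q_0)+1/n, \tag{C.1}$$

and Lemma 4 gives $W(\hat Q_n)\to0$.

Now let $d=1$ and let $P_j$ have density $g_j$. A bell-shaped law is a weak limit of unimodal laws, so it is unimodal. Along a subsequence, the modes of $\hat P_j$ converge in $[-\infty,\infty]$. On compact intervals on either side of the limit, the distribution functions are eventually convex or eventually concave, so their derivatives converge almost everywhere. Thus $\hat g_j\to g_j$ almost everywhere, and $\int(g_j-\hat g_j)_+\to0$ by dominated convergence.

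This integral bounds both $\sup_A|\hat P_j(A)-P_j(A)|$ and $\|\hat g_j-g_j\|_1/2$. The argument applies to every subsequence, so both quantities tend to $0$. Finally, the excess misclassification probability is at most $\sum_j\|\hat\lambda_j\hat g_j-\lambda_jg_j\|_1$, which tends to $0$. ∎

## Appendix D: Proof of Theorem 5

By (C.1), only the two deterministic inequalities need proof. Both are proved by contradiction, using a sequence $Q^{(n)}=\sum_j\tilde\lambda_j\tilde P_j$ that converges weakly to $Q_0$. We usually suppress the index $n$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

In case (ii), Lemma 2 and Vitali's theorem give

$$\psi_j(Nw)/N\to(\gamma_j-i\theta_j)w\qquad(N\to\infty), \tag{D.1}$$

locally uniformly for $w\in\mathbb H$. Hence $\psi_j'(t)\to\gamma_j-i\theta_j$, and (A2) holds in this case too.

By Theorem 1 and Lemma 4, we can label the components so that $\tilde\lambda_j\to\lambda_j$ and $\tilde P_j\to P_j$ weakly. Put

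$$\ell_j=\log(\tilde\lambda_j/\lambda_j),\qquad u_j=\tilde\psi_j-\psi_j,\qquad v_j=\ell_j-u_j,$$

$$\Delta_j=\tilde\lambda_j\tilde\varphi_j-\lambda_j\varphi_j=\lambda_j\varphi_j(e^{v_j}-1).$$

By Lemma 2, $u_j$ and $v_j$ tend to $0$ locally uniformly on $\mathbb H$, and the $\tilde\psi_j$ satisfy (A.3) with bounded constants.

### Part (i)

Suppose the inequality fails. Since $W$ is bounded, there is a sequence as above with $W(Q^{(n)})>0$ and $D(Q^{(n)},Q_0)/W(Q^{(n)})\to0$.

Use (A.5) with $N=1$. Let $H_j(z)=u_j(t)/t$, with measure $\omega_j$. Choose $m$ larger than the number of nonzero $\beta_k$ in any true component, and set

$$\tau=\sum_j\big(|\ell_j|+[H_j]_{2m}\big).$$

Then $\tau\to0$.

*Step 1: $\tau$ controls the whole perturbation.* Let $S_j$ be the set given by Lemma 7 for $P_j$ and $\tilde P_j$. It has fewer than $2m$ points. Let $T_j$ be monic of degree $2m$, with simple zeros on $\zeta(S_j)$ and all other zeros at $1$. Take $q_j$ from Lemma 6(a), with the sign chosen so that $q_j(-1)>0$.

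By (A.6), Lemma 7 and $q_j(1)=0$, the measure $q_j\omega_j$ is nonnegative. So (A.4) gives

$$\int|T_j|\,d|\omega_j|=\int q_j\,d\omega_j\le4^m\tau ,$$

and Lemma 6(b) yields

$$|u_j(t)|\le\frac{C\tau|t|}{|T_j(z)|\,(1-|z|)}. \tag{D.2}$$

Since $|T_j(z)|\ge(1-|z|)^{2m}$, it follows that

$$|u_j(t)|\le C\tau|t|\big(|1+t|^2/\operatorname{Re}t\big)^{2m+1}\qquad(t\in\mathbb H). \tag{D.3}$$

The set $S_j$ avoids a fixed neighborhood of $0$. Hence $q_j(-1)\ge c$, and Lemma 6(c) gives $|T_j(z)|\ge c$ for $-1<z\le0$. For $0<t\le1$ we also have $1-|z|\ge t$, so (D.2) gives $|u_j(t)|\le C\tau$. Together with (D.3), this shows that $|u_j(t)|\le C\tau(1+t)^{2m+2}$ for all $t>0$.

On the real line $|\tilde\varphi_j-\varphi_j|\le|u_j|$, because both exponents have nonnegative real part. Therefore $W(Q^{(n)})\le C\tau$. In particular, $\tau>0$ and $D(Q^{(n)},Q_0)/\tau\to0$.

*Step 2: passage to the limit.* By (D.3) and Montel's theorem, along a subsequence

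$$\ell_j/\tau\to L_j\in\mathbb R,\qquad u_j/\tau\to U_j\in\mathcal B,\qquad q_j\to q_j^*,$$

where the convergence of $u_j/\tau$ is locally uniform and $q_j^*(-1)>0$. By the definition of $\tau$, the $L_j$ and $U_j$ do not all vanish.

For $t>0$, the quotient $\sum_j\Delta_j/\tau$ converges to $\sum_j\lambda_j(L_j-U_j)\varphi_j$. By Fatou's lemma and continuity, this limit is zero. Lemma 3 and (A2) now give $U_j\equiv L_j$ for every $j$.

Thus $H_j/\tau$ converges to $L_j/t$, whose measure is $L_j\delta_{-1}$. The integral $\int q_j\,d\omega_j$ involves only the first $m+1$ Taylor coefficients of $H_j$. Hence

$$0\le\tau^{-1}\int q_j\,d\omega_j\to L_j\,q_j^*(-1),$$

and so $L_j\ge0$. On the other hand, $\sum_j\lambda_j(e^{\ell_j}-1)=0$ gives $\sum_j\lambda_jL_j=0$. All the $L_j$, and hence all the $U_j$, therefore vanish. This is a contradiction. ∎

### Part (ii)

Put $\eta^2=\max_j\int_0^\infty|\Delta_j|^2e^{-t}dt$. We first show that $W\le C\eta^{1/2}$ for small $\eta>0$, under any labeling.

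There is a point $t\in[0,\eta]$ with $|\Delta_j(t)|\le C\eta^{1/2}$, and at that point $|\varphi_j(t)|\ge1-C\eta$. So $\tilde\lambda_j\ge\lambda_j-C\eta^{1/2}$ for every $j$. Both sets of weights sum to one, which gives $|\tilde\lambda_j-\lambda_j|\le C\eta^{1/2}$. Finally, $\lambda_jD(\tilde P_j,P_j)\le\eta+|\tilde\lambda_j-\lambda_j|$.

If (ii) fails, there is consequently a sequence with $0<\eta\to0$ and $D(Q^{(n)},Q_0)\le\eta^{\,n}$. Put $N=\log(1/\eta)$, so that $N\to\infty$. Call a sequence *negligible* if it is $O(e^{-AN})$ for every $A$. Then $D(Q^{(n)},Q_0)$ is negligible. We show that the $\Delta_j$ are too small to satisfy $\eta=e^{-N}$.

*Step 1: $v_j(Nw)\to0$ locally uniformly for $w\in\mathbb H$.* By (A.3), $|v_j(t)|\le C|t|^3$ for $\operatorname{Re}t\ge1/2$. By (A.3) and Cauchy's estimate, $|\Delta_j'|\le CN^3$ on $[1,2N]$.

We use an elementary inequality. If $|F|,|F'|\le\Lambda$ on an interval of length at least 1, then on that interval

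$$\sup|F|^3\le8\Lambda\int|F|^2. \tag{D.4}$$

Choose $c_0\in(0,1/4]$ so that $|\varphi_j|\ge e^{-N/4}$ on $[1,c_0N]$ for all $j$. This is possible because $\psi_j(t)=O(t)$. Since $\int_1^{c_0N}|\Delta_j|^2\le e^{(c_0-2)N}$, inequality (D.4) gives $|\Delta_j|\le e^{-N/2}$ on this interval for large $n$. Thus $|e^{v_j}-1|\le Ce^{-N/4}$ there.

As $v_j$ is continuous and $v_j(1)\to0$, we also have $|v_j|\le Ce^{-N/4}$ on $[1,c_0N]$. Lemma 5, with $I=[c_0/2,c_0]$ and the bound $CN^3$ on compact sets, proves the claim.

*Step 2: $v_j(Nw)$ is negligible, locally uniformly for $w\in\mathbb H$.* Let $E=\sum_j\Delta_j$. By (D.4), $E$ is negligible on $[N,2N]$. By Step 1 and (D.1), $|E(Nw)|\le e^{CN}$ on each compact subset of $\mathbb H$. So Lemma 5 shows that $E(Nw)$ is negligible on compact sets.

Order the components so that $\theta_1<\dots<\theta_K$. Let $\vartheta>0$ be a lower bound for the gaps between them, and choose $y_0\ge1$ with $\vartheta y_0\ge4\max_j\gamma_j$. Note that $\gamma_j\ge0$. For $w=1+iy$, (D.1) gives

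$$|\varphi_j(Nw)/\varphi_1(Nw)|=\exp\big[N\{\gamma_1-\gamma_j-(\theta_j-\theta_1)y\}+o(N)\big].$$

Fix $Y>y_0$. Divide $\Delta_1=E-\sum_{j\ge2}\Delta_j$ by $\lambda_1\varphi_1$ and use Step 1. For large $n$ we obtain

$$|v_1(N(1+iy))|\le e^{-\vartheta Ny/2}\qquad(y_0\le y\le Y).$$

For a suitable $C\ge1$, the function $V(w)=v_1(Nw)/(CN^3w^3)$ is bounded by 1 on $\operatorname{Re}w\ge1$. The Poisson inequality for $\log|V|$ on this half-plane gives

$$\log|V(w)|\le-\frac{\vartheta N}{2\pi}\int_{y_0}^Y\frac{y\,dy}{4+y^2}\qquad(2\le w\le3).$$

The integral diverges as $Y\to\infty$. Hence $v_1(Nw)$ is negligible on $[2,3]$, and by Lemma 5 on every compact subset of $\mathbb H$.

By (D.1), $\Delta_1(Nw)$ is then negligible as well. Replace $E$ by $E-\Delta_1$ and repeat the argument for $j=2,\dots,K$.

*Step 3: $v_j$ is negligible on $[e^{-3N},N]$.* Fix $j$ and omit it from the notation. For the law (2.1), $\operatorname{Re}\psi(R)\ge\frac12n_P(R)\log2$, so $n_P(R)\le CR$ for all $R>0$. List the points of $S\cap[-N,N]$ from Lemma 7 as $s_1,\dots,s_p$, in order of increasing modulus. Then $p\le CN$ and $|s_k|\ge ck$.

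Use (A.5) at scale $N$, and let $H(z)=-v(t)/t=u(t)/t-\ell/t$, with measure $\omega$. The measure (A.6) has mass $\operatorname{Re}\psi(N)/N$, so (A.3) gives $|\omega|(\mathbb T)\le CN$. By Step 2, $H$ is negligible on $|z|\le1/2$. By Cauchy's estimate, $[H]_l$ is negligible whenever $l=O(N)$.

Let $T$ be monic, with simple zeros at $\zeta(s_1),\dots,\zeta(s_p)$, a double zero at $-1$, and one further zero at $1$ if $p$ is odd. Its degree $2m$ is $O(N)$. By (A.6) and Lemma 7, the sign of $q$ in Lemma 6(a) can be chosen so that $q\omega\ge0$ on the left half of $\mathbb T$. The double zero removes the atom at $-1$ without creating a sign change.

Let $\Gamma=\{\zeta\in\mathbb T:\operatorname{Re}\zeta<-1/2\}$. Fix $A>0$ and put $l=\lceil AN\rceil$. The trigonometric polynomial $(1-\operatorname{Re}\zeta)^l$ lies between $0$ and $2^l$. It is at least $(3/2)^l$ on $\Gamma$ and at most 1 on the right half of $\mathbb T$. By (A.4),

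$$
\begin{aligned}
(3/2)^l\int_\Gamma|T|\,d|\omega|
&\le\Big|\int(1-\operatorname{Re}\zeta)^lq\,d\omega\Big|+4^m|\omega|(\mathbb T)\\
&\le2^l4^m[H]_{l+m}+e^{CN}.
\end{aligned}
$$

The first term in the last line is negligible, and $C$ does not depend on $A$. Since $A$ is arbitrary, $\int_\Gamma|T|\,d|\omega|$ is negligible.

Now put

$$J(z)=\int_{\mathbb T\setminus\Gamma}\frac{\zeta+z}{\zeta-z}T(\zeta)\,d\omega(\zeta).$$

By Lemma 6(b) and the bound just proved, there is a negligible sequence $\epsilon_n$ with

$$|T(z)H(z)-J(z)|\le\epsilon_n/(1-|z|)\qquad(|z|<1). \tag{D.5}$$

In particular, $J$ is negligible on $[-1/2,1/2]$. Moreover, $J$ is holomorphic on the domain $\mathbb C\setminus(\mathbb T\setminus\Gamma)$, which contains $[-1,0]$, and it is bounded by $e^{CN}$ on compact subsets. By Lemma 5, $J$ is negligible on $[-1,0]$.

It remains to divide by $T$. For $-1<z\le0$, Lemma 6(c) and the inequality $x^p/p!\le e^x$ give

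$$|T(z)|\ge(1+z)^2\prod_{k=1}^p\frac{|s_k|}{2N}\ge(1+z)^2\,p!\Big(\frac c{2N}\Big)^p\ge(1+z)^2e^{-2N/c}.$$

For $e^{-3N}\le t\le N$ we have $1-|z|=1+z\ge e^{-3N}/N$. So (D.5) shows that $H$, and hence $v=-tH$, is negligible on this range.

*Step 4: conclusion.* By Steps 2 and 3, each $\Delta_j$ is negligible on $[e^{-3N},3N]$. Elsewhere on $(0,\infty)$ we have $|\Delta_j|\le2$. Hence $\eta^2\le9e^{-3N}$ for large $n$, which contradicts $\eta^2=e^{-2N}$. ∎

## References

Allman, E. S., Matias, C., & Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, **37**, 3099–3132.

Aragam, B., Dan, C., Xing, E. P., & Ravikumar, P. 2020. Identifiability of nonparametric mixture models and Bayes optimal clustering. *The Annals of Statistics*, **48**, 2277–2302.

Balabdaoui, F., & Butucea, C. 2014. On location mixtures with Pólya frequency components. *Statistics & Probability Letters*, **95**, 144–149.

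Balabdaoui, F., & Doss, C. R. 2018. Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli*, **24**, 1053–1071.

Boedihardjo, M. T., & Xie, Y. 2026. Mixture and separation of log-concave measures. *arXiv:2607.17368*.

Bondesson, L. 1992. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Bordes, L., Mottelet, S., & Vandekerkhove, P. 2006. Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, **34**, 1204–1232.

Borel, É. 1897. Sur les zéros des fonctions entières. *Acta Mathematica*, **20**, 357–396.

Browne, R. P., & McNicholas, P. D. 2015. A mixture of generalized hyperbolic distributions. *Canadian Journal of Statistics*, **43**, 176–198.

Butucea, C., & Vandekerkhove, P. 2014. Semiparametric mixtures of symmetric distributions. *Scandinavian Journal of Statistics*, **41**, 227–239.

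Chang, G. T., & Walther, G. 2007. Clustering with mixtures of log-concave distributions. *Computational Statistics & Data Analysis*, **51**, 6242–6251.

Cule, M., Samworth, R., & Stewart, M. 2010. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society, Series B*, **72**, 545–607.

Garnett, J. B. 2007. *Bounded Analytic Functions*. Revised first edition. Springer.

Goodman, A. W., & Robertson, M. S. 1951. A class of multivalent functions. *Transactions of the American Mathematical Society*, **70**, 127–136.

Hall, P., & Zhou, X.-H. 2003. Nonparametric estimation of component distributions in a multivariate mixture. *The Annals of Statistics*, **31**, 201–224.

Holzmann, H., Munk, A., & Gneiting, T. 2006. Identifiability of finite mixtures of elliptical distributions. *Scandinavian Journal of Statistics*, **33**, 753–763.

Hu, H., Wu, Y., & Yao, W. 2016. Maximum likelihood estimation of the mixture of log-concave densities. *Computational Statistics & Data Analysis*, **101**, 137–147.

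Hunter, D. R., Wang, S., & Hettmansperger, T. P. 2007. Inference for mixtures of symmetric distributions. *The Annals of Statistics*, **35**, 224–251.

Kalavasis, A., Kothari, P. K., Li, S., & Zampetakis, M. 2026. Learning mixture models via efficient high-dimensional sparse Fourier transforms. *arXiv:2601.05157*.

Karlin, S. 1968. *Total Positivity*, Vol. I. Stanford University Press.

Kwaśnicki, M. 2020. A new class of bell-shaped functions. *Transactions of the American Mathematical Society*, **373**, 2255–2280.

Kwaśnicki, M., & Simon, T. 2022. Characterisation of the class of bell-shaped functions. *Mathematische Zeitschrift*, **301**, 2659–2683.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Samworth, R. J. 2018. Recent progress in log-concave density estimation. *Statistical Science*, **33**, 493–509.

Schoenberg, I. J. 1951. On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. *Journal d'Analyse Mathématique*, **1**, 331–374.

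Teicher, H. 1963. Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, **34**, 1265–1269.
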